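\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\twf}{\tau^{\mathrm{WF}}}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\Var}{\operatorname{Var}}

\title{The exact threshold constant for network recovery\\ from voter model dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a hidden Erd\H{o}s--R\'enyi graph $G^*\sim\mathcal G(n,p)$ from $M$ independent voter model trajectories of length $T$. For directed graphs of polynomially growing degree, Du, Ha and Sol\'e-Pi located the exact recovery threshold up to a constant factor. We determine the constant, for directed and undirected graphs, throughout the range $(1+\delta)\log n\le np\le(1-\delta)n$. For directed graphs with $np\gg\log n$, exact recovery changes from impossible to efficiently solvable when the number of rounds observed before consensus crosses
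\[
2n^2p^2\Big(\sqrt{\log (n^2)}+\sqrt{\log(n^2p)}\Big)^2 .
\]
Undirected graphs need half as many rounds. When $np\asymp\log n$, the constant solves an explicit one-variable optimization problem. We also find the limiting success probability for a bounded number of long trajectories, and an all-or-nothing transition for approximate recovery when $p\to0$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and main results}

In the \emph{voter model} on a graph $G^*$ with vertex set $[n]$, each vertex carries an opinion in $\{0,1\}$. The initial configuration $\x^{(0)}$ is uniform on $\{0,1\}^n$. To pass from $\x^{(t)}$ to $\x^{(t+1)}$, all vertices simultaneously and independently copy a uniformly chosen out-neighbor. We observe $M$ independent trajectories $(\x_m^{(0)},\dots,\x_m^{(T)})$, $1\le m\le M$, and wish to reconstruct $G^*$.

Du, Ha and Sol\'e-Pi \cite{DHS25} studied this problem for a directed graph $G^*\sim\mathcal G(n,p)$ with $np\ge n^\delta$ and $p$ below a small constant. They gave an efficient algorithm that succeeds with probability $0.9$ when $M\min\{T,n\}$ is a large multiple of $n^2p^2\log n$. They also showed that no estimator succeeds with probability above $0.1$ when the multiple is small. Both multiples depend on $\delta$. We close the gap between them, extend the result down to logarithmic degrees, and treat undirected graphs as well.

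Put $b=1$ if $G^*\sim\mathcal G(n,p)$ is directed and $b=2$ if it is undirected. Write $d=np$ and assume that
\begin{equation}\label{eq-assumption}
\frac d{\log n}\to c\in(1,\infty],\qquad \frac{\log d}{\log n}\to\alpha\in[0,1],\qquad \limsup p<1 .
\end{equation}
After passing to subsequences, this covers the range $(1+\delta)\log n\le d\le(1-\delta)n$. The restriction $c>1$ is natural, since for $c<1$ some vertices have nobody to copy. (For definiteness, such a vertex keeps its opinion.) Let $h(\rho)=\rho\log\rho-\rho+1$. With the convention $\infty\cdot0=0$, define
\begin{equation}\label{eq-kappa}
\kappa=\frac2b\max_{\rho\ge1:\ bc\,h(\rho)\le1}\rho^2\Big(\sqrt{2-bc\,h(\rho)}+\sqrt{1+\alpha-bc\,h(\rho)}\Big)^2,\qquad N^*=\kappa\, d^2\log n .
\end{equation}
If $c=\infty$, only $\rho=1$ is allowed, and so $\kappa=\frac2b(\sqrt2+\sqrt{1+\alpha})^2$.

Let $\tau_m$ be the first time at which $\x_m^{(t)}$ is a constant vector. The number of \emph{effective rounds} is
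\[
\Neff=\sum_{m=1}^M\min\{T,\tau_m+1\},
\]
and it can be read from the data. Below, $M=M(n)$ and $T=T(n)$ are arbitrary positive integers, and probabilities are over both the graph and the trajectories. Our first result is algorithmic.

\begin{theorem}\label{thm-positive}
Assume \eqref{eq-assumption} and fix $\eps\in(0,1)$. There is an estimator $\widehat G$, computable with $O(n^4p^2\log n)$ arithmetic operations, such that
\[
\Pb\big[\widehat G\ne G^*,\ \Neff\ge(1+\eps)N^*\big]\to0 .
\]
\end{theorem}

The second result shows that no estimator, efficient or not, achieves a better constant.

\begin{theorem}\label{thm-negative}
Assume \eqref{eq-assumption} and fix $\eps\in(0,1)$. Every estimator $\widetilde G$ satisfies
\[
\Pb\big[\widetilde G=G^*,\ \Neff\le(1-\eps)N^*\big]\to0 .
\]
\end{theorem}

To express the threshold in terms of $M$ and $T$, let $\twf$ be the time at which the Wright--Fisher diffusion $\mathrm dW=\sqrt{W(1-W)}\,\mathrm dB$, started at $1/2$, hits $\{0,1\}$. Set $\psi(t)=\E\min\{t,\twf\}$. Then $\psi(t)\sim t$ as $t\to0$. It is classical that $\twf$ has no atoms and that $\psi(\infty)=2\log2$ \cite{Ewe04}.

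\begin{theorem}\label{thm-MT}
Assume \eqref{eq-assumption}, and let $\mathsf{opt}_n$ be the largest probability of exact recovery over all estimators.

\noindent(a) Suppose that $M\to\infty$ or $T=o(n)$. Then
\[
\mathsf{opt}_n\to\begin{cases}1,&\text{if }\liminf Mn\,\psi(T/n)/N^*>1,\\ 0,&\text{if }\limsup Mn\,\psi(T/n)/N^*<1.\end{cases}
\]
(b) Suppose that $M$ is fixed, $T/n\to t\in(0,\infty]$ and $N^*/n\to\nu\in[0,\infty]$, with $\nu\ne Mt$ if $t<\infty$. Then, for independent copies $\twf_m$ of $\twf$,
\[
\mathsf{opt}_n\to\Pb\Big[\sum_{m=1}^M\min\{t,\twf_m\}>\nu\Big].
\]
In both parts, a polynomial-time estimator attains the limit.
\end{theorem}

For example, a directed graph with constant $p$ needs $(8+o(1))\,np^2\log_2n$ trajectories run to consensus. These theorems confirm two predictions of \cite{DHS25}. The undirected threshold has the same order as the directed one, and the probabilities $0.9$ and $0.1$ improve to $1-o(1)$ and $o(1)$ unless there are only boundedly many long trajectories.

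The same estimates settle approximate recovery when $p\to0$. We identify a graph with its edge set.

\begin{theorem}\label{thm-approx}
Assume \eqref{eq-assumption} and $p\to0$. Fix $\eps\in(0,1)$ and put $N^\circ=\frac2bd^2\log(1/p)$.

\noindent(a) There is a polynomial-time estimator $\widehat G_0$ such that, for every fixed $\delta>0$,
\[
\Pb\big[|\widehat G_0\triangle G^*|>\delta n^2p,\ \Neff\ge(1+\eps)N^\circ\big]\to0 .
\]
(b) Every estimator $\widetilde G$ that outputs $O(n^2p)$ edges satisfies
\[
\E\big[|\widetilde G\cap G^*|\,\one\{\Neff\le(1-\eps)N^\circ\}\big]=o(n^2p).
\]
\end{theorem}

A remark after Theorem 1.1 of \cite{DHS25}, and a conjecture in its Section 1.4, place the almost-exact and partial recovery thresholds at the scale $n^2p^2$. Theorem~\ref{thm-approx}(b) shows that a further factor $\log(1/p)$ is necessary, already for $T=1$.

\subsection{Background and related work}

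\textbf{Voter model on finite graphs}. Consensus times on finite graphs were studied by Cox \cite{Cox89}. Their mean-field limit laws, and the Wright--Fisher limit of the opinion density, were established under mixing conditions by Oliveira \cite{Oli13} and by Chen, Choi and Cox \cite{CCC16}. Those results are in continuous time, so we include a short proof of the discrete-time version that we need. Our bound on the time spent near consensus uses a square-root potential, as in \cite{BGKM16}.

\noindent\textbf{Learning from dynamics}. The closest work is \cite{DHS25}, whose bounds are the best we know of for this problem. We keep three of its ideas: one-step correlation statistics, their decomposition into a martingale and a drift, and the use of local changes of $G^*$ to prove impossibility. Vojnovic and Zhou \cite{VZ22} bound the Frobenius error of likelihood estimators for general voter interaction matrices. They concatenate trajectories into one process that restarts at consensus, and we do the same. Structure learning for stationary Bernoulli autoregressive processes is studied in \cite{KBS16}.

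\noindent\textbf{Support recovery}. Consider a Gaussian sequence of length $D$ with unit noise and $s$ equal positive means. The critical signal strength is $\sqrt{2\log(D-s)}+\sqrt{2\log s}$ for exact recovery of the support, and $\sqrt{2\log(D/s)}$ for almost full recovery \cite{BNST18}. The shapes of $N^*$ and $N^\circ$ come from these formulas. Our task is to show that they govern a dependent process that is eventually absorbed.

\subsection{Heuristics and challenges}

\textbf{Interpretation of the threshold}. Suppose that a fraction $u$ of the vertices hold opinion $1$. Adding an arc $(i,j)$ shifts the mean of the next opinion of $i$ by about $(x_j-u)/d_i$, where $d_i$ is the out-degree. The squared shift averages to $u(1-u)/d_i^2$, and the noise has variance $u(1-u)$. So each round should carry signal-to-noise ratio $1/d_i^2$, \emph{whatever the value of $u$}. After $N$ rounds we expect a Gaussian sequence problem with signal $\sqrt{bN}/d$, $D\asymp n^2$ and $s\asymp n^2p$. This gives $N^*$ when $c=\infty$. When $c<\infty$, a fraction $n^{-ch(\rho)}$ of the vertices have degree $\rho d$, and the hardest degree class gives \eqref{eq-kappa}.

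\noindent\textbf{Main difficulties}. The algorithm cannot afford to lose a constant fraction of the information. Hence we cannot decorrelate the data by skipping rounds, as in \cite{DHS25}, and strongly biased rounds must be weighted correctly. The lower bound needs the leading constant for the maximum of many dependent likelihood ratios. It must also control the rounds near consensus, where one update can reveal an edge with certainty.

\subsection{Technical overview}

The basic input is that the transition matrix of the random walk on $G^*$ is within $O(d^{-1/2})$ of the averaging matrix in operator norm. We deduce that the centered and rescaled opinion sequences of different vertices are asymptotically orthonormal. For Theorem~\ref{thm-positive}, this gives Gaussian tail bounds with the right variance for a weighted correlation statistic. We use the statistic first to estimate the degrees and then to test each edge.

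For Theorem~\ref{thm-negative}, we raise the likelihood ratio of a single edge change to a power $\theta\in(0,1)$ and normalize it to a martingale, as in the theory of Hellinger processes \cite{JS03}. Changes to different neighborhoods give exactly uncorrelated martingales. A truncated second moment argument, of the kind familiar from the random energy model, then finds a large likelihood ratio. Near consensus, a positive correlation inequality shows that the expected information per round is still $O(d^{-2})$, and such rounds are rare.

\subsection{Extensions and further questions}

We do not determine the width of the window around $N^*$, the behavior at $c=1$, or the best overlap for constant $p$. The questions in \cite{DHS25} about general graphs and about chosen initial configurations are also outside the scope of this paper.

\section{Preliminaries}\label{sec-prelim}

We write w.h.p.\ for probability $1-o(1)$ and w.o.p.\ for probability $1-n^{-\omega(1)}$. Constants, denoted by $C$ or hidden in $O(\cdot)$ and $\Omega(\cdot)$, do not depend on $n$. Error terms are uniform over vertices and rounds. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\x=\frac1n\sum_ix_i$. We use Freedman's inequality \cite{Fre75}: a martingale $\mathcal M$ started at $0$, with increments bounded by $A$ and predictable variation $\langle\mathcal M\rangle$, satisfies
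\[
\Pb[\mathcal M_N\ge y,\ \langle\mathcal M\rangle_N\le v]\le\exp\big(-y^2/(2v+2Ay/3)\big)\qquad(y,v>0).
\]

\subsection{Properties of random graphs}

A \emph{slot} is a potential edge, viewed as the set of its $b$ arcs. Thus $e=\{(i,j)\}$ if $b=1$, and $e=\{(i,j),(j,i)\}$ if $b=2$. The \emph{tails} of $e$ are the first coordinates of its arcs. Let $\Gamma_i$ be the out-neighborhood of $i$ and $d_i=|\Gamma_i|$. Put
\[
P_{ij}=\one\{j\in\Gamma_i\}/d_i,\qquad J=\one\one^\top/n,\qquad Q=P-J .
\]
Note that $Q\one=0$. If $c<\infty$, let $\rho_c>1$ solve $ch(\rho_c)=1$.

\begin{definition}
Given a constant $K\ge1$, we call $G^*$ \emph{admissible} if the following hold.

\noindent(i) All out-degrees lie in $[d/K,Kd]$. If $c=\infty$, all in- and out-degrees are $(1+o(1))d$. If $c<\infty$, then $\max_id_i\le(\rho_c+o(1))d$.

\noindent(ii) $\|Q\|\le\lambda:=K/\sqrt d$.
\end{definition}

If $c<\infty$, the \emph{type} of a slot is the vector $\brho\in[1/K,K]^b$ of the ratios $d_i/d$ over its tails. If $c=\infty$, every slot is given the type $(1,\dots,1)$. Set
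\[
a_0(\brho)=2-c\sum_{k=1}^bh(\rho_k),\qquad a_1(\brho)=a_0(\brho)-(1-\alpha).
\]
A set $\mathcal E$ of slots is \emph{spread} if each vertex is a tail of at most $n^{-\Omega(1)}|\mathcal E|$ of its members. The next lemma is proved in Appendix~\ref{app-graph}.

\begin{lemma}\label{lem-graph}
For a suitable $K$, w.h.p.\ $G^*$ is admissible and has the following properties.

\noindent(a) For every type $\brho$, there are at most $n^{a_0(\brho)+o(1)}$ non-edges and at most $n^{a_1(\brho)+o(1)}$ edges of that type.

\noindent(b) Fix $\rho>1$ with $bc\,h(\rho)<1$ if $c<\infty$, and let $\rho=1$ if $c=\infty$. There are spread sets $\mathcal E_0$ of non-edges and $\mathcal E_1$ of edges, with $|\mathcal E_s|=n^{a_s(\rho,\dots,\rho)+o(1)}$, all of whose tails have out-degree $(\rho+o(1))d$.
\end{lemma}

Unless we say otherwise, we now work along a fixed sequence of admissible graphs.

\subsection{The stream of rounds}

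Extend the data to infinitely many independent trajectories. List the pairs $(\x_m^{(t)},\x_m^{(t+1)})$ with $0\le t<\min\{T,\tau_m+1\}$ in lexicographic order of $(m,t)$. Call the resulting sequence of \emph{rounds} $(X_r,Y_r)_{r\ge1}$. The data are equivalent to the first $\Neff$ rounds. A round is \emph{fresh} if it has $t=0$; otherwise $X_r=Y_{r-1}$. Let
\[
\F_r=\sigma(X_1,Y_1,\dots,Y_{r-1},X_r),\qquad \E_r=\E[\,\cdot\mid\F_r].
\]
Whether round $r$ is fresh is determined by $\F_{r-1}$. Define the $\F_{r-1}$-measurable quantities
\[
(u_r,g_r)=\begin{cases}(1/2,\,0),&r\text{ fresh},\\ (\bar X_{r-1},\,QX_{r-1}),&\text{otherwise.}\end{cases}
\]
Given $\F_{r-1}$, the vector $X_r$ has independent Bernoulli coordinates and mean $u_r\one+g_r$. Given $\F_r$, the vector $Y_r$ has independent Bernoulli coordinates and mean $q_r:=PX_r$. Write
\[
z_r=X_r-u_r\one,\qquad \xi_r=z_r-g_r .
\]
The coordinates of $z_r$, $\xi_r$ and $g_r$ lie in $[-1,1]$.

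We always analyze the first $N$ rounds, where $N$ is deterministic and
\begin{equation}\label{eq-N}
N/d^2\to\infty,\qquad d^{3/2}\log n\le N=O(d^2\log n).
\end{equation}
This holds if $N\asymp N^*$. It also holds if $p\to0$ and $N\asymp N^\circ$, because $\log n=\log d+\log(1/p)$.

\subsection{Key lemmas on the dynamics}

Let $\eta=d^{-0.01}$. Round $r$ is \emph{bulk} if $u_r(1-u_r)\ge\eta$, and \emph{extreme} otherwise. Its weight is $w_r=1/(u_r(1-u_r))$ if it is bulk and $w_r=0$ if it is extreme. Thus $w_r\le d^{0.01}$. Round $r$ is \emph{calm for $i$} if
\[
|g_{r,i}|\le3K^2d^{-0.4},\qquad|(P\xi_r)_i|\le3K^2d^{-0.4},\qquad|(Pg_r)_i|\le3K^2d^{-0.9}.
\]
It is \emph{regular for $i$} if it is bulk and calm for $i$. Since $q_r=u_r\one+Pg_r+P\xi_r$, a round that is regular for $i$ satisfies
\begin{equation}\label{eq-regular}
q_{r,i}=u_r+O(d^{-0.4}),\qquad w_rq_{r,i}(1-q_{r,i})=1+O(d^{-0.39}).
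\end{equation}
Finally, with $k_i(\x)=\sum_{l\in\Gamma_i}x_l$, put
\[
H_{ij}(\x)=\frac1d\Big(\frac{x_j}{1+k_i(\x)}+\frac{1-x_j}{1+d_i-k_i(\x)}\Big)\le\frac1d .
\]
This will bound the information that an update from $\x$ carries about the arc $(i,j)$. The following three lemmas are proved in Appendix~\ref{app-dynamics}.

\begin{lemma}\label{lem-calm}
W.o.p., for every $i$, at most $4d^{0.9}$ rounds $r\le N$ are not calm for $i$.
\end{lemma}

\begin{lemma}\label{lem-gram}
Let $B_R$ be the number of bulk rounds up to $R$. W.o.p., for all $j,k\in[n]$ and $R\le N$,
\[
\sum_{r\le N}w_r|g_{r,j}|=o(N),\qquad\sum_{r\le R}w_rz_{r,j}z_{r,k}=B_R\one\{j=k\}+o(N).
\]
\end{lemma}

\begin{lemma}\label{lem-extreme}
W.h.p., only $o(N)$ rounds $r\le N$ are extreme, and for all $i\ne j$ the sum of $H_{ij}(X_r)$ over these rounds is $o(1)$. If $d<n^{1/3}$, then w.h.p.\ none of $X_1,\dots,X_N$ is constant.
\end{lemma}

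Let $\mathcal G$ be the event that the conclusions of these lemmas hold, with deterministic error terms chosen so that $\Pb[\mathcal G]\to1$. On $\mathcal G$ we have, for all $i,j,k$ and $R\le N$,
\begin{align}
\sum_{r\le R\text{ regular for }i}w_rz_{r,j}z_{r,k}&=R\,\one\{j=k\}+o(N),\label{eq-gram}\\
\sum_{r\le N\text{ not regular for }i}H_{ij}(X_r)&=o(1)\qquad(j\ne i).\label{eq-irregular}
\end{align}

\section{Proof of Theorem~\ref{thm-positive}}\label{sec-positive}

For an arc $(i,j)$ and a slot $e$, define the observable statistics
\[
S_{ij}=\sum_{r\le N}w_r(Y_{r,i}-u_r)(X_{r,j}-u_r),\qquad S_e=\sum_{(i,j)\in e}S_{ij}.
\]

\subsection{The recovery algorithm}

Let $N=\lceil(1+\eps)N^*\rceil$ and $\gamma=(1+\eps)^{1/4}$. If $\Neff<N$, return the empty graph. Otherwise proceed as follows.
\begin{enumerate}
\item Compute all $S_{ij}$, and form the preliminary graph
\begin{equation}\label{eq-prelim}
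\widehat G_0=\big\{e:\ S_e>\gamma\sqrt{2bN\log(1/p)}\big\}.
\end{equation}
\item If $c=\infty$, set $\hat d_i=d$. Otherwise let $\hat d_i$ be the out-degree of $i$ in $\widehat G_0$, or $1$ if that degree is zero.
\item Return the graph $\widehat G$ of all slots $e$ with
\[
\widehat\Lambda_e:=\sum_{(i,j)\in e}\Big(\frac{S_{ij}}{\hat d_i}-\frac N{2\hat d_i^{\,2}}\Big)>\log\frac1p .
\]
\end{enumerate}
This takes $O(n^2N)=O(n^4p^2\log n)$ operations. It suffices to prove that these steps, applied to the first $N$ rounds of the infinite stream, return $G^*$ w.h.p.

\subsection{Analysis of the recovery algorithm}

Put $Z_{ij}=(S_{ij}-NP_{ij})/\sqrt N$. Linear combinations of boundedly many of these variables obey Gaussian tail bounds.

\begin{proposition}\label{prop-tail}
Assume \eqref{eq-N}. There is an event $\mathcal G'$ of probability $1-o(1)$ with the following property. Fix $L$. Uniformly over arrays $(\beta_{ij})$ with at most $L$ nonzero entries and $\sum\beta_{ij}^2=1$, and over $0\le y\le L\sqrt N/d$,
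\[
\Pb\Big[\sum\beta_{ij}Z_{ij}\ge y,\ \mathcal G'\Big]\le\exp\big(-y^2/2+o(N/d^2)\big).
\]
\end{proposition}

\begin{proof}
Since $q_r-u_r\one=Pz_r$, we have $S_{ij}=\mathcal M_{ij}+\mathcal A_{ij}$, where
\[
\mathcal M_{ij}=\sum_{r\le N}w_r(Y_{r,i}-q_{r,i})z_{r,j},\qquad\mathcal A_{ij}=\sum_{r\le N}w_r(Pz_r)_iz_{r,j}.
\]
We first show that w.h.p.
\begin{equation}\label{eq-drift}
\mathcal A_{ij}=NP_{ij}+o(N/d)\quad\text{for all }i\ne j.
\end{equation}
Let $D_r=\sum_{l\ne j}P_{il}\xi_{r,l}$. Then
\[
(Pz_r)_iz_{r,j}=P_{ij}(z_{r,j}^2-g_{r,j}z_{r,j})+(Pg_r)_i\,g_{r,j}+(Pg_r)_i\,\xi_{r,j}+D_rz_{r,j}.
\]
Multiply by $w_r$ and sum over $r$. On $\mathcal G$, the first term contributes $NP_{ij}+o(N/d)$. The second contributes $O(Nd^{-1.29}+d^{0.91})=o(N/d)$ by Lemma~\ref{lem-calm}. In the third term, insert the $\F_{r-1}$-measurable indicator of $|(Pg_r)_i|\le3K^2d^{-0.9}$. On $\mathcal G$ this changes the sum by $O(d^{0.91})$.

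After this insertion, the weighted third and fourth terms are each centered and sub-Gaussian given $\F_{r-1}$, with variance proxy $O(d^{-0.98})$. For the fourth term, condition also on $X_{r,j}$ and use Hoeffding's lemma with $\sum_lP_{il}^2\le K/d$. So each of the two sums exceeds $Nd^{-1.1}$ in absolute value with probability at most $2\exp(-\Omega(Nd^{-1.22}))$. This is $n^{-\omega(1)}$ by \eqref{eq-N}, which proves \eqref{eq-drift}.

Let $\mathcal G'$ be the intersection of $\mathcal G$ with \eqref{eq-drift}. The sum $\sum\beta_{ij}\mathcal M_{ij}$ is the final value of a martingale with increments $O(d^{0.01})$ and predictable variation
\[
\sum_i\sum_{r\le N}w_r^2q_{r,i}(1-q_{r,i})\Big(\sum_j\beta_{ij}z_{r,j}\Big)^2 .
\]
On $\mathcal G$, the pairs $(i,r)$ with $r$ regular for $i$ contribute $(1+o(1))N$, by \eqref{eq-regular} and \eqref{eq-gram}. The other pairs contribute $O(d^{0.92})$. Now apply Freedman's inequality at level $y\sqrt N-o(N/d)$, noting that $d^{0.01}y\sqrt N=o(N)$. If this level is not positive, the claimed bound is trivial.
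\end{proof}

Let $Z_e=b^{-1/2}\sum_{(i,j)\in e}Z_{ij}$, so that
\begin{equation}\label{eq-Se}
\frac{S_e}{\sqrt{bN}}=Z_e+\one\{e\in G^*\}\sqrt{\frac Nb}\sum_{(i,j)\in e}\frac1{d_i}.
\end{equation}

\begin{lemma}\label{lem-degrees}
W.h.p., $\hat d_i=(1+o(1))d_i$ for all $i$.
\end{lemma}

\begin{proof}
For $c=\infty$ this is part of admissibility. Let $c<\infty$, so that $\alpha=0$ and $\log(1/p)\sim\log n$. We first check that
\begin{equation}\label{eq-numeric}
b\kappa\ge2\rho_c^2 .
\end{equation}
For $b=1$, take $\rho=\rho_c$ in \eqref{eq-kappa}. For $b=2$ and $c\ge2$, the inequality $h(2.4)>1/2$ gives $\rho_c<2.4<1+\sqrt2\le\sqrt\kappa$. For $b=2$ and $c<2$, we have $2c\,h(1.2)<0.08$, so $\sqrt\kappa\ge1.2(\sqrt{1.92}+\sqrt{0.92})>2.8$. Also $\rho_c<2.8$ because $h(2.8)>1$. This proves \eqref{eq-numeric}.

By \eqref{eq-numeric}, the last term in \eqref{eq-Se} is at least $(\gamma^2-o(1))\sqrt{2\log n}$ for every edge. Hence a non-edge in $\widehat G_0$ has $Z_e\ge(\gamma-o(1))\sqrt{2\log n}$, and an edge outside $\widehat G_0$ has $-Z_e\ge(\gamma^2-\gamma-o(1))\sqrt{2\log n}$.

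Fix an integer $l$. Apply Proposition~\ref{prop-tail} to $\pm l^{-1/2}\sum Z_e$, the sum running over any $l$ slots with a common tail. The probability that $\mathcal G'$ holds and some vertex is a tail of $l$ errors of the same kind is at most
\[
n^{1+l-\gamma^2l+o(1)}+n(Kd)^l\,n^{-(\gamma^2-\gamma)^2l+o(1)}.
\]
Since $d=n^{o(1)}$, this tends to zero for large fixed $l$. So w.h.p.\ $|\hat d_i-d_i|\le l$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-positive}]
We may assume that $G^*$ satisfies Lemma~\ref{lem-graph}(a). Define
\begin{equation}\label{eq-Ie}
I_e=\sum_{(i,j)\in e}N/d_i^2 .
\end{equation}
By Proposition~\ref{prop-tail}, w.h.p.\ $\max|S_{ij}|=O(N/d)$. With Lemma~\ref{lem-degrees}, this gives w.h.p., for all $e$,
\[
\widehat\Lambda_e=\pm\frac{I_e}2+\sum_{(i,j)\in e}\frac{\sqrt N}{d_i}Z_{ij}+o(\log n),
\]
with the plus sign exactly for edges. The coefficient vector in the sum has norm $\sqrt{I_e}$. For a slot of type $\brho$, we have $I_e=(2y^2+o(1))\log n$, where $y>0$ is given by
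\[
y^2=\tfrac12(1+\eps)\kappa\sum_k\rho_k^{-2}.
\]
Also $\log(1/p)=(a_0-a_1+o(1))\log n$, where $a_s=a_s(\brho)$. Outside one event of probability $o(1)$, Proposition~\ref{prop-tail} therefore bounds the probability of misclassifying $e$ by $n^{-F_0+o(1)}$ for a non-edge and by $n^{-F_1+o(1)}$ for an edge, where
\[
F_0=\frac{(y^2+a_0-a_1)^2}{4y^2},\qquad F_1=\frac{(y^2+a_1-a_0)_+^2}{4y^2}.
\]

We claim that $F_0>a_0$ and $F_1>a_1$, for every $\brho\in[1/K,K]^b$ if $c<\infty$, and for the only type if $c=\infty$. If $a_1<0$, then $F_1\ge0>a_1$, and $F_0\ge a_0-a_1>a_0$ by the AM--GM inequality. If $a_1\ge0$, put $\rho=\max\{1,\frac1b\sum_k\rho_k\}$. Convexity gives $bh(\rho)\le\sum_kh(\rho_k)$ and $\sum_k\rho_k^{-2}\ge b\rho^{-2}$. So $\rho$ is allowed in \eqref{eq-kappa}, and
\[
y^2\ge\frac{(1+\eps)b\kappa}{2\rho^2}>(\sqrt{a_0}+\sqrt{a_1})^2 .
\]
Thus $(y-\sqrt{a_0})^2>a_1$ and $(y-\sqrt{a_1})^2>a_0$. Expanding the squares proves the claim.

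By continuity and compactness, $F_0-a_0$ and $F_1-a_1$ are bounded below by a positive constant. Only $O(\log^2n)$ types occur. By Lemma~\ref{lem-graph}(a) and the union bound, w.h.p.\ no slot is misclassified.
\end{proof}

\section{Proof of Theorem~\ref{thm-negative}}\label{sec-negative}

Let $N=\lfloor(1-\eps)N^*\rfloor$. On the event $\{\Neff\le N\}$, the first $N$ rounds of the stream determine the data. Among estimators that see these rounds, a maximizer of the posterior probability is optimal. So it suffices to show that w.h.p.\ some graph has strictly larger posterior probability than $G^*$.

Toggling the arc $(i,j)$ replaces $q_{r,i}$ by
\begin{equation}\label{eq-toggle}
q'=q_{r,i}\pm\frac{X_{r,j}-q_{r,i}}{d_i\pm1},
\end{equation}
with plus signs for an addition and minus signs for a deletion. Let $\ell_{ij,r}$ be $q'/q_{r,i}$ if $Y_{r,i}=1$, and $(1-q')/(1-q_{r,i})$ if $Y_{r,i}=0$. Almost surely, $\ell_{ij,r}$ is defined and lies in $[0,2]$. The restart rule and the initial law do not involve the graph. Hence the likelihood ratio for toggling the slot $e$ is $L_e=L_e(N)$, where
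\[
L_e(R)=\prod_{r\le R}\ell_{e,r},\qquad\ell_{e,r}=\prod_{(i,j)\in e}\ell_{ij,r}.
\]
Recall $I_e$ from \eqref{eq-Ie}. The theorem follows from the next statement.

\begin{proposition}\label{prop-max}
Let $N\asymp d^2\log n$, and fix $a,\iota>0$. Let $\mathcal E$ be a spread set of $n^{a+o(1)}$ slots, each with $I_e=(\iota+o(1))\log n$. Fix $0<s<\theta<1$ with $\theta^2\iota/2<a$. Then w.h.p.
\[
\max_{e\in\mathcal E}\log L_e>(\theta-\tfrac12-s)\,\iota\log n .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-negative} assuming Proposition~\ref{prop-max}]
By continuity, we can choose $\rho$ as in Lemma~\ref{lem-graph}(b) such that, with $a_k=a_k(\rho,\dots,\rho)>0$,
\[
\iota:=b(1-\eps)\kappa/\rho^2<2(\sqrt{a_0}+\sqrt{a_1})^2 .
\]
The slots of $\mathcal E_0\cup\mathcal E_1$ have $I_e=(\iota+o(1))\log n$. For a small $s>0$, the numbers
\[
\theta_k=\frac{\sqrt{a_k}}{\sqrt{a_0}+\sqrt{a_1}}+s,\qquad k=0,1,
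\]
lie in $(s,1)$ and satisfy $\theta_k^2\iota/2<a_k$. By the proposition, w.h.p.\ there are a non-edge $e$ and an edge $f$ with
\[
\log L_e+\log L_f>(\theta_0+\theta_1-1-2s)\,\iota\log n=0 .
\]
Adding $e$ to $G^*$ multiplies its posterior probability by $L_e\,p/(1-p)$. Deleting $f$ from $G^*$ multiplies it by $L_f(1-p)/p$. The product of these two factors exceeds $1$, so one of them does.
\end{proof}

\subsection{Moments of the likelihood ratios}

\begin{lemma}\label{lem-moments}
Assume \eqref{eq-N}, and let $j,k\ne i$. In every round,
\begin{equation}\label{eq-H}
|\E_r\ell_{ij,r}-1|+\E_r(\ell_{ij,r}-1)^2\le CH_{ij}(X_r).
\end{equation}
In a round that is regular for $i$, we have $\E_r\ell_{ij,r}=1$ and $|\ell_{ij,r}-1|=O(d^{-0.99})$. On $\mathcal G$, for all $R\le N$,
\begin{equation}\label{eq-cov}
\sum_{r\le R\text{ regular for }i}\E_r\big[(\ell_{ij,r}-1)(\ell_{ik,r}-1)\big]=\frac R{d_i^2}\one\{j=k\}+o(N/d^2).
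\end{equation}
\end{lemma}

\begin{proof}
Write $q=q_{r,i}$ and $\ell=\ell_{ij,r}$. For \eqref{eq-H} we may assume $X_{r,j}=1$, by symmetry. Then $|q'-q|\le C(1-q)/d$. If $q=1$, then $\ell=1$. If $q=0$, then $|\ell-1|\le C/d=CH_{ij}(X_r)$. If $0<q<1$, then
\begin{equation}\label{eq-ell}
\ell-1=\frac{(Y_{r,i}-q)(q'-q)}{q(1-q)} .
\end{equation}
This has conditional mean zero and conditional variance at most $C/(d^2q)$. Since $q=k_i(X_r)/d_i$ and $k_i(X_r)\ge1$, the variance is $O(H_{ij}(X_r))$.

In a regular round, $q(1-q)\ge\eta/2$, and \eqref{eq-ell} gives the second assertion. By \eqref{eq-toggle} and \eqref{eq-regular}, the conditional covariance in such a round is
\[
\pm\frac{(X_{r,j}-q)(X_{r,k}-q)}{(d_i\pm1)(d_i\pm1)\,q(1-q)}=\pm\frac{w_rz_{r,j}z_{r,k}+O(d^{-0.38})}{d_i^2}.
\]
The signs do not depend on $r$, and the leading sign is $+$ if $j=k$. Now \eqref{eq-cov} follows from \eqref{eq-gram}.
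\end{proof}

\begin{lemma}\label{lem-hellinger}
On $\mathcal G$, uniformly over distinct slots $e,f$, exponents $\theta,\theta'\in[0,1]$ and $R\le N$, with $0^0=1$,
\begin{equation}\label{eq-hellinger}
\sum_{r\le R}\log\E_r\big[\ell_{e,r}^{\theta}\ell_{f,r}^{\theta'}\big]=-\frac R{2N}\big(\theta(1-\theta)I_e+\theta'(1-\theta')I_f\big)+o(N/d^2).
\end{equation}
\end{lemma}

\begin{proof}
The coordinates of $Y_r$ are independent given $\F_r$, so the expectation factorizes over tails. It is therefore enough to treat $\ell_{ij,r}^\theta\ell_{ik,r}^{\theta'}$ with $j\ne k$; a single arc is the case $\theta'=0$. Uniformly over $x,y\in[-1,1]$ and $\theta,\theta'\in[0,1]$,
\[
(1+x)^\theta(1+y)^{\theta'}=1+\theta x+\theta'y-\tfrac{\theta(1-\theta)}2x^2-\tfrac{\theta'(1-\theta')}2y^2+\theta\theta'xy+O(|x|^3+|y|^3).
\]
Substitute $x=\ell_{ij,r}-1$ and $y=\ell_{ik,r}-1$, then take $\E_r$ and the logarithm. By \eqref{eq-H}, a round that is not regular for $i$ contributes $O(H_{ij}(X_r)+H_{ik}(X_r))$. These contributions sum to $o(1)$ by \eqref{eq-irregular}. In a regular round the linear terms vanish, and the logarithm equals the conditional mean of the quadratic terms up to $O(d^{-2.97})$. Summing with \eqref{eq-cov} finishes the proof.
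\end{proof}

\subsection{Proof of Proposition~\ref{prop-max}}

Fix a deterministic bound of order $o(\log n)$ for the error in \eqref{eq-hellinger}, valid on $\mathcal G$. Let $\sigma$ be the largest integer in $[0,N]$ such that \eqref{eq-hellinger} holds with this bound for all $R\le\sigma$ and all $e,f,\theta,\theta'$. Then $\sigma=N$ w.h.p. The left side of \eqref{eq-hellinger} is $\F_R$-measurable, so $\sigma$ is a stopping time for $(\F_{R+1})_{R\ge0}$. For $\vartheta\in(0,1]$, put
\[
\Phi_{e,\vartheta}=\prod_{r\le\sigma}\frac{\ell_{e,r}^\vartheta}{\E_r\ell_{e,r}^\vartheta}.
\]
By optional stopping, $\E\Phi_{e,\vartheta}=1$. Write $I=\iota\log n$. By the definition of $\sigma$, almost surely
\begin{equation}\label{eq-Phi}
\Phi_{e,\vartheta}=L_e(\sigma)^\vartheta\exp\Big(\frac\sigma{2N}\vartheta(1-\vartheta)I\Big)n^{o(1)}\qquad(e\in\mathcal E).
\end{equation}
Fix $a'$ with $\theta^2\iota/2<a'<a$, and define
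\[
\Psi=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\Phi_{e,\theta}\one\{\Phi_{e,\theta}\le n^{a'}\}.
\]
We show that $\Psi\to1$ in probability, and that slots with a small likelihood ratio contribute $o(1)$ to it.

\noindent\textbf{First moment}. Choose $\delta>0$ with $(1+\delta)\theta\le1$ and $(1+\delta)\theta^2\iota/2<a'$. By \eqref{eq-Phi},
\[
\Phi_{e,\theta}^{1+\delta}\le\Phi_{e,(1+\delta)\theta}\exp\big(\delta(1+\delta)\theta^2I/2\big)n^{o(1)}.
\]
Hence $\E[\Phi_{e,\theta};\Phi_{e,\theta}>n^{a'}]\le n^{-\delta a'}\E\Phi_{e,\theta}^{1+\delta}=o(1)$, and $\E\Psi\to1$.

\noindent\textbf{Second moment}. If $e$ and $f$ have no common tail, then $\ell_{e,r}$ and $\ell_{f,r}$ are independent given $\F_r$. So $\Phi_{e,\theta}\Phi_{f,\theta}$ is again a stopped martingale, and has mean $1$. If $e\ne f$ share a tail, then \eqref{eq-hellinger} at $R=\sigma$ gives
\[
\Phi_{e,\theta}\Phi_{f,\theta}=n^{o(1)}\prod_{r\le\sigma}\frac{\ell_{e,r}^\theta\ell_{f,r}^\theta}{\E_r[\ell_{e,r}^\theta\ell_{f,r}^\theta]},
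\]
which has mean $n^{o(1)}$. Such pairs form a fraction at most $n^{-\Omega(1)}$ of all pairs, because $\mathcal E$ is spread. Each diagonal term has mean at most $n^{a'}$, by the truncation. Therefore
\[
\E\Psi^2\le1+n^{-\Omega(1)}+n^{a'-a+o(1)}=1+o(1),
\]
and $\Psi\to1$ in probability.

\noindent\textbf{Small likelihood ratios}. Suppose that $\sigma=N$ and $\log L_e\le(\theta-\frac12-s)I$. By \eqref{eq-Phi},
\[
\Phi_{e,\theta}=\Phi_{e,\theta-s}\,L_e^s\exp\big((s-2\theta s+s^2)I/2\big)n^{o(1)}\le\Phi_{e,\theta-s}\,n^{-s^2\iota/2+o(1)}.
\]
So if $\sigma=N$ and the conclusion of the proposition fails, then $\Psi$ is at most $n^{-s^2\iota/2+o(1)}$ times a nonnegative random variable of mean $1$. By Markov's inequality and $\Psi\to1$, this has probability $o(1)$. \qed

\section{Proofs of Theorems~\ref{thm-MT} and \ref{thm-approx}}

\subsection{The threshold in terms of $M$ and $T$}

The following lemma is proved in Appendix~\ref{app-consensus}.

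\begin{lemma}\label{lem-WF}
If $d\ge n^{1/3}$, then $\tau_1/n$ converges in law to $\twf$, and $\E\tau_1^2=O(n^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-MT}]
By Theorems~\ref{thm-positive} and \ref{thm-negative}, for each fixed $\eps$,
\[
\Pb[\Neff\ge(1+\eps)N^*]-o(1)\le\mathsf{opt}_n\le\Pb[\Neff>(1-\eps)N^*]+o(1).
\]
Our algorithm achieves the lower bound. Once the two sides are evaluated, letting $\eps\to0$ slowly gives the efficient estimator. Passing to subsequences, assume that $T/n\to t\in[0,\infty]$ and that one of the following two cases holds for all $n$.

Suppose first that $d\ge n^{1/3}$. Given $G^*$, the $M$ summands of $\Neff$ are i.i.d. If $t=0$, then $\Pb[\tau_1<T]\to0$, so $\Neff/(MT)\to1$ in probability; also $MT\sim Mn\psi(T/n)$. If $t>0$ and $M\to\infty$, then Lemma~\ref{lem-WF} and Chebyshev's inequality give $\Neff/(Mn)\to\psi(t)$ in probability. This proves (a). In (b), $\Neff/n$ converges in law to $\sum_m\min\{t,\twf_m\}$. This variable is positive and finite, and has no atom except possibly at $Mt$. Part (b) follows.

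Suppose now that $d<n^{1/3}$, so that $N^*=o(n)$. Let $N=\lceil(1+\eps)N^*\rceil$. By Lemma~\ref{lem-extreme}, w.h.p.\ no trajectory is cut short during the first $N$ rounds, so $\Neff\ge\min\{MT,N\}$. Since $MT\ge Mn\psi(T/n)$, this proves the first half of (a). It also proves (b), where now $\nu=0$. In the second half of (a) we must have $t=0$, and then $\Neff\le MT\sim Mn\psi(T/n)$.
\end{proof}

\subsection{Approximate recovery}

\begin{proof}[Proof of Theorem~\ref{thm-approx}]
Here $G^*$ is random again. Conditionally on $e\in G^*$, w.h.p.\ the tails of $e$ have out-degree $(1+o(1))d$. Also $G^*$ is admissible w.h.p.\ under this conditioning. Indeed, by symmetry the probability that it is not equals $\E[|G^*|;G^*\text{ not admissible}]/\E|G^*|$, which is $o(1)$ by Cauchy--Schwarz.

(a) Use \eqref{eq-prelim} with $N=\lceil(1+\eps)N^\circ\rceil$. By Proposition~\ref{prop-tail}, the probability that $\mathcal G'$ holds and a given non-edge is selected is at most $p^{\gamma^2+o(1)}=o(p)$. For an edge whose tails have degree $(1+o(1))d$, the last term of \eqref{eq-Se} is $(\gamma^2+o(1))\sqrt{2\log(1/p)}$. The probability that $\mathcal G'$ holds and this edge is missed is at most $p^{(\gamma^2-\gamma)^2+o(1)}=o(1)$. Markov's inequality gives (a).

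(b) Let $N=\lfloor(1-\eps)N^\circ\rfloor$. As before, we may assume that $\widetilde G$ is a function of the first $N$ rounds. Fix an admissible graph and an arc $(i,j)$. Put $D_r=\ell_{ij,r}-1\in[-1,1]$ and $I=N/d_i^2\to\infty$. By Lemma~\ref{lem-moments} and \eqref{eq-irregular}, on $\mathcal G$ we have, for each fixed $\delta>0$,
\[
\sum_r|\E_rD_r|=o(1),\qquad\sum_r\E_rD_r^2=(1+o(1))I,\qquad\sum_r\Pb[|D_r|>\delta\mid\F_r]=o(1).
\]
Apply Freedman's inequality to the centered sums of $D_r$ and of $D_r^2$. W.h.p.\ it gives $\sum D_r=o(I)$ and $\sum D_r^2=(1+o(1))I$. The third estimate gives $\max|D_r|=o(1)$ w.h.p. Hence $\sum_r\log(1+D_r)=-(\frac12+o(1))I$ w.h.p.

Summing over the arcs of $e$, we find that conditionally on $e\in G^*$, w.h.p.\ $L_e=p^{1-\eps+o(1)}\ge p^{1-\eps/2}$. A change of measure from $G^*$ to $G^*\setminus\{e\}$ now yields
\[
\Pb[e\in\widetilde G\cap G^*]\le o(p)+p^{-1+\eps/2}\,\frac p{1-p}\,\Pb[e\in\widetilde G\setminus G^*].
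\]
Summing over $e$ gives $\E|\widetilde G\cap G^*|\le o(n^2p)+O(p^{\eps/2})\,\E|\widetilde G|=o(n^2p)$.
\end{proof}

\appendix

\section{On admissibility}\label{app-graph}

\begin{proof}[Proof of Lemma~\ref{lem-graph}]
For a binomial variable of mean $\mu$, the Chernoff bound for the tail beyond $\rho\mu$ is $e^{-\mu h(\rho)}$. Since $c>1$ and $h(\rho)\to1$ as $\rho\to0$, a union bound gives property (i) for large $K$.

For property (ii) we use \cite[Theorem 5.2]{LR15}. It implies that the adjacency matrix $A$ of an undirected graph on $m$ vertices, with independent edges of probabilities at most $D/m$ where $D\ge\log m$, satisfies $\|A-\E A\|\le C\sqrt D$ w.h.p. In the directed case, apply this to the bipartite graph on $2n$ vertices whose biadjacency matrix is the adjacency matrix of $G^*$. In both cases the adjacency matrix $A$ of $G^*$ satisfies $\|A-dJ\|=O(\sqrt d)$ w.h.p. Property (ii) follows, after increasing $K$, from
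\[
Q=P(\mathrm{Id}-J)=\operatorname{diag}(d_i^{-1})\,(A-dJ)(\mathrm{Id}-J).
\]

If $c=\infty$, then (a) and (b) follow from (i), taking all non-edges and all edges in (b). Let $c<\infty$. By Stirling's formula, if $m\sim n$ and $k/d$ stays in a compact subset of $(0,\infty)$, then
\begin{equation}\label{eq-binomial}
\Pb[\operatorname{Bin}(m,p)=k]=n^{-ch(k/d)+o(1)}.
\end{equation}
Given the status of a slot, the degrees of its tails are independent $\operatorname{Bin}(n-2,p)$ variables, shifted by $0$ or $1$. So the expected counts in (a) are $n^{a_s(\brho)+o(1)}$. Markov's inequality and a union bound over the $O(\log^2n)$ types prove (a).

For (b), fix a set $U$ of $\lfloor n/\log^2n\rfloor$ vertices. A vertex has at least $l$ out-neighbors in $U$ with probability at most $(|U|p)^l$. Taking $l=\lceil2\log n/\log\log n\rceil$, we see that w.h.p.\ every vertex has $o(d)$ out-neighbors in $U$. Let $B$ be the set of vertices of $U$ with exactly $\lfloor\rho d\rfloor$ out-neighbors outside $U$. The events $\{i\in B\}$ are independent of each other and of the edges inside $U$. By \eqref{eq-binomial}, w.h.p.\ $|B|=n^{\beta+o(1)}$, where $\beta=1-ch(\rho)>0$. All vertices of $B$ have out-degree $(\rho+o(1))d$.

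If $b=1$, take all non-edges and all edges with tail in $B$. There are $n^{1+\beta+o(1)}$ and $n^{\beta+o(1)}$ of them. If $b=2$, then $\beta>1/2$, and we take the non-edges and the edges inside $B$. W.h.p.\ there are $n^{2\beta+o(1)}$ and $n^{2\beta-1+o(1)}$ of them. In both cases, a vertex is a tail of at most $n$ non-edges and at most $Kd=n^{o(1)}$ edges. So both sets are spread.
\end{proof}

\section{Deferred proofs on the dynamics}\label{app-dynamics}

\subsection{Proofs of Lemmas~\ref{lem-calm} and \ref{lem-gram}}

\begin{proof}[Proof of Lemma~\ref{lem-calm}]
In a round that is not fresh, $g_r=Q(g_{r-1}+\xi_{r-1})$. Hence $g_r=\sum_{k=1}^tQ^k\xi_{r-k}$, where $t$ is the time of round $r$ within its trajectory. In particular,
\begin{equation}\label{eq-expand}
|g_{r,i}|\le\sum_{k=1}^{r-1}|(Q^k\xi_{r-k})_i|,\qquad|(Pg_r)_i|\le\sum_{k=2}^{r}|(PQ^{k-1}\xi_{r-k+1})_i| .
\end{equation}
Fix $1\le k\le N$, and let $v$ be the $i$-th row of $Q^k$ or of $PQ^{k-1}$. Rows of $P$ have norm at most $\lambda$, so $\|v\|\le\lambda^k$. Call an index $r\le N$ \emph{bad for $v$} if $|v\xi_r|>kd^{0.1}\lambda^k$. By Hoeffding's inequality, this has probability at most $2\exp(-2k^2d^{0.2})$ given $\F_{r-1}$. For large $n$ we have $2N\le d^4\le\exp(d^{0.2})$. So the probability that there are at least $l=\lceil d^{0.9}/k^2\rceil$ bad indices is at most
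\[
\big(2N\exp(-2k^2d^{0.2})\big)^l\le\exp(-k^2d^{0.2}l)\le\exp(-d^{1.1})=n^{-\omega(1)}.
\]
Thus w.o.p.\ each of these $2nN$ rows has at most $d^{0.9}/k^2$ bad indices.

For a given row, a bad index affects only one round, through \eqref{eq-expand} or through $(P\xi_r)_i$. So for each $i$, at most $2d^{0.9}\sum_kk^{-2}\le4d^{0.9}$ rounds are affected. In every other round, $|g_{r,i}|$ and $|(P\xi_r)_i|$ are at most $d^{0.1}\sum_{k\ge1}k\lambda^k$, and $|(Pg_r)_i|\le d^{0.1}\sum_{k\ge2}k\lambda^k$. Such a round is calm for $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-gram}]
By Lemma~\ref{lem-calm}, w.o.p.\ $\sum_rw_r|g_{r,j}|=O(Nd^{-0.39}+d^{0.91})=o(N)$. By conditional independence,
\[
\E_{r-1}[z_{r,j}z_{r,k}]=u_r(1-u_r)\one\{j=k\}+O(|g_{r,j}|).
\]
So the compensator of $\sum_{r\le R}w_rz_{r,j}z_{r,k}$ is $B_R\one\{j=k\}+o(N)$. The martingale part has increments at most $2d^{0.01}$. By Azuma's inequality, it exceeds $Nd^{-0.1}$ in absolute value with probability at most $2\exp(-Nd^{-0.22}/8)=n^{-\omega(1)}$. Take a union bound over $j$, $k$ and $R$.
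\end{proof}

\subsection{The approach to consensus}\label{app-consensus}

Let the row vector $\pi$ be a stationary distribution of $P$. Put $W(\x)=\pi\x$ and $V=W(1-W)$. Then $W(\x^{(t)})$ is a martingale. From $\pi=\one^\top/n+\pi Q$ we get
\begin{equation}\label{eq-pi}
\|\pi\|\le2n^{-1/2},\qquad|W(\x)-\bar\x|\le2\lambda .
\end{equation}

In the rest of this subsection $d\ge n^{1/3}$, so $c=\infty$ and the column sums of $P$ are $1+o(1)$. Since $QJ=0$, we have $P^7=JP^6+Q^7$. As $\lambda^7=o(1/n)$, it follows that
\begin{equation}\label{eq-mixing}
(P^7)_{ij}=\frac{1+o(1)}n,\qquad\pi_j=\frac{1+o(1)}n\qquad\text{for all }i,j.
\end{equation}
Write $\E_\x$ for the expectation when $\x^{(0)}=\x$, and $\tau$ for the consensus time.

\begin{lemma}\label{lem-time}
Let $\Delta=W(\x^{(1)})-W(\x)$. Uniformly over nonconstant $\x$,
\[
v:=\E_\x\Delta^2=(1+o(1))\frac{V(\x)}n,\qquad\E_\x\Delta^4\le23v^2,\qquad\E_\x\tau\le Cn\sqrt{V(\x)} .
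\]
\end{lemma}

\begin{proof}
Let $q=P\x$, $W=W(\x)$ and $V=V(\x)$. Then $v=\sum_i\pi_i^2q_i(1-q_i)$. Moreover $\sum_i\pi_iq_i(1-q_i)=V-\Var_\pi(q)$, and
\[
\Var_\pi(q)\le\frac2n\|Q\x\|^2\le\frac{2\lambda^2}n\|\x-W\one\|^2\le4\lambda^2V .
\]
With \eqref{eq-mixing}, this proves the first claim. Since $V\ge1/(4n)$, it also gives $v\ge1/(5n^2)$ and $v\le9V^2$. The variable $\Delta$ is a sum of independent centered terms bounded by $2/n$. Hence $\E_\x\Delta^4\le3v^2+4v/n^2\le23v^2$. It follows that $\E_\x[\Delta^2;|\Delta|\le7\sqrt v]\ge v/2$.

Let $f(w)=\sqrt{w(1-w)}$, so that $f''(w)=-\frac14(w(1-w))^{-3/2}$. By Taylor's theorem,
\[
f(W+\Delta)\le f(W)+f'(W)\Delta-\frac{\Delta^2}{8(V+|\Delta|)^{3/2}}.
\]
Since $7\sqrt v\le21V$, we obtain $\E_\x f(W+\Delta)\le f(W)-\Omega(vV^{-3/2})\le f(W)-\Omega(1/n)$. Optional stopping gives the last claim.
\end{proof}

\begin{lemma}\label{lem-info}
For every $\x$ and all $i\ne j$, we have $\E_\x H_{ij}(\x^{(7)})\le C/d^2$.
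\end{lemma}

\begin{proof}
Put $k=k_i(\x^{(7)})$. By symmetry between the opinions, it suffices to show that $\E_\x[x_j^{(7)}/(1+k)]\le C/d$. We may assume that $\x\ne0$.

Increasing functions of $\x^{(t)}$ are nonnegatively correlated. This follows by induction on $t$. Given $\x^{(t-1)}$, their covariance is nonnegative by Harris's inequality for product measures, and their conditional means are increasing functions of $\x^{(t-1)}$. Therefore
\[
\E_\x\frac{x_j^{(7)}}{1+k}\le\E_\x x_j^{(7)}\cdot\E_\x\frac1{1+k}.
\]
By \eqref{eq-mixing}, $\E_\x x_j^{(7)}\sim\bar\x$ and $\mu:=\E_\x k\sim d_i\bar\x$. So it remains to prove that $\E_\x[1/(1+k)]\le C/\mu$.

Let $\chi$ be the indicator row vector of $\Gamma_i$. Then
\[
k-\mu=\sum_{t=1}^7\chi P^{7-t}\big(\x^{(t)}-P\x^{(t-1)}\big)
\]
is a sum of martingale differences. The entries of each $\chi P^s$ are at most $K^2$, because they sum to $d_i\le Kd$ and the entries of $P$ are at most $K/d$. Hence
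\[
\Var(k)\le\sum_{t=1}^7\sum_l(\chi P^{7-t})_l^2\,(P^t\x)_l\le7K^2\mu .
\]
Chebyshev's inequality gives $\E_\x[1/(1+k)]\le2/\mu+4\Var(k)/\mu^2\le C/\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-WF}]
By Lemma~\ref{lem-time}, $\max_\x\E_\x\tau=O(n)$. The Markov property then gives geometric tails on the scale $n$, so $\E\tau^2=O(n^2)$.

Consider the martingale $W_n(t)=W(\x^{(\lfloor nt\rfloor)})$. By \eqref{eq-pi}, $W_n(0)\to1/2$ in probability. By Lemma~\ref{lem-time}, on bounded time intervals its predictable variation is $\int_0^tW_n(1-W_n)\,\mathrm ds+o(1)$. Its increments have fourth moments $O(n^{-2})$, so its largest jump on such an interval tends to zero in $L^2$. The Wright--Fisher martingale problem is well posed. Under these conditions, \cite[Theorem 7.4.1]{EK86} shows that $W_n$ converges weakly to the Wright--Fisher diffusion.

For $\delta\in(0,1/4)$, let $\tau^\delta$ be the first time at which $V(\x^{(t)})\le\delta$. The diffusion is nondegenerate in $(0,1)$, so the corresponding hitting time is almost surely a continuous functional of its path. Thus $\tau^\delta/n$ converges in law to that hitting time, which increases to $\twf$ as $\delta\to0$. Finally, $0\le\E[\tau-\tau^\delta]\le Cn\sqrt\delta$ by Lemma~\ref{lem-time}. Letting $\delta\to0$ completes the proof.
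\end{proof}

\subsection{Proof of Lemma~\ref{lem-extreme}}

We have $W(X_r)=\frac12+\pi\xi_r$ in a fresh round, and $W(X_r)=W(X_{r-1})+\pi\xi_r$ otherwise. By \eqref{eq-pi}, $\E_{r-1}(\pi\xi_r)^2\le1/n$. Say that a trajectory \emph{exits} at its first round with $|W(X_r)-\frac12|\ge\frac15$. Consider the sum of $(W-\frac12)^2$ over all trajectories begun so far, each frozen at its exit or at its last round. In each round, this sum grows by at most $1/n$ in conditional expectation. Hence
\begin{equation}\label{eq-exits}
\E\,\#\{\text{trajectories that exit by round }N\}\le25N/n .
\end{equation}
If $d<n^{1/3}$, then $N=o(n)$ and w.h.p.\ there is no exit. By \eqref{eq-pi}, all rounds $r\le N$ are then bulk and no $X_r$ is constant. This proves the lemma in that case.

Let $d\ge n^{1/3}$. Call round $r$ \emph{late} if $V(X_{r'})\le2\eta$ for some round $r'\le r$ of the same trajectory. Let $N_{\mathrm{late}}$ be the number of late rounds up to $N$. A trajectory has exited by its first late round. Given the past at that round, it has $O(n\sqrt\eta)$ late rounds in expectation, by Lemma~\ref{lem-time}. So \eqref{eq-exits} gives $\E N_{\mathrm{late}}=O(N\sqrt\eta)$, and w.h.p.
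\[
N_{\mathrm{late}}\le Nd^{-0.004}.
\]

By Hoeffding's inequality, w.o.p.\ $|\pi\xi_r|\le n^{-1/3}$ for all $r\le N$. Assume this, and let $r$ be extreme. Then $r$ is not fresh and $V(X_{r-1})\le\eta+2\lambda$. A round with $V\le2\eta$ cannot be fresh, and stepping back from it changes $V$ by at most $n^{-1/3}$. Since $2\lambda+6n^{-1/3}\le\eta$, the event
\[
A_r=\{\text{round }r-7\text{ is late and lies in the same trajectory as round }r\}
\]
holds. In particular, there are at most $N_{\mathrm{late}}=o(N)$ extreme rounds.

Fix $i\ne j$, and for $r>7$ put $U_r=d\,H_{ij}(X_r)\one_{A_r}\in[0,1]$. This variable is $\F_r$-measurable. On $A_r$, the configuration $X_r$ arises from $X_{r-7}$ by seven voter updates. So Lemma~\ref{lem-info} gives
\[
\E_{r-7}U_r\le\frac Cd\,\one\{r-7\text{ is late}\}.
\]
Since $e^u\le1+2u$ on $[0,1]$, the exponential of $\sum\big(U_r-\frac{2C}d\one\{r-7\text{ is late}\}\big)$ is a supermartingale along each residue class modulo $7$. By Markov's inequality, w.o.p.
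\[
\sum_{r\le N}U_r\le\frac{2C}dN_{\mathrm{late}}+7\log^2n\qquad\text{for all }i\ne j.
\]
Hence w.h.p.\ the sum of $H_{ij}(X_r)$ over the extreme rounds is $O(Nd^{-2.004}+d^{-1}\log^2n)$. This is $o(1)$, because $N=O(d^2\log n)$ and $d\ge n^{1/3}$. \qed

\end{document}
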